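# Co-exposure maximization within the fourth root of the network size

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that hosts two opposing campaigns may want many of its users to hear from both. Tu, Aslay, and Gionis formalized this goal as *co-exposure maximization*. For seed budgets $k_r\le k_b$, they approximate the optimum within a factor $(1+2\lceil k_b/k_r\rceil)k_r$, which can be linear in the number $n$ of users. In this paper we obtain the factor $O(n^{1/4}\sqrt{\log n})$ whenever $k_r\le\sqrt n$, for every $k_b$. The exponent has no additive $\epsilon$, and the running time is a fixed polynomial. The problem contains densest $k$-subgraph, where the best published algorithm we know of needs superpolynomial time for such a guarantee. Our main idea is to replace a long sequence of guessed nodes by three nodes, two of which are reused throughout the search. For unrestricted budgets, a second algorithm achieves the factor $O(n^{1/4+\epsilon}(k_r/k_b)^{1/8})$ in time $n^{O(1/\epsilon)}$. Both guarantees are purely multiplicative and hold for arbitrary propagation probabilities.

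## 1 Introduction

Users of a social network often encounter only one side of a public debate. The platform can counteract this when it decides where each side's campaign starts. Tu, Aslay, and Gionis [1] turned this observation into the *co-exposure maximization* problem (CoEM): choose disjoint seed sets for two campaigns so that the expected number of users reached by both is as large as possible.

A seed of one campaign is useful only in combination with seeds of the other, so the objective is not submodular. The algorithm of [1] pairs the seeds and counts only users reached by both members of a pair. Its approximation factor is at least $k_r+2k_b$, and thus deteriorates when either budget grows.

In this paper we work with the objective itself. For a network of $n$ users and $k=\min\{k_r,k_b\}$, we approximate CoEM in polynomial time within a factor
$$\min\Big\{2k,\ O\big(\max\{n^{1/4},k^{1/2}\}\sqrt{\log n}\big)\Big\}.$$
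This improves on [1] for every pair of budgets. At $k_r=k_b=\sqrt n$, the factor drops from $3\sqrt n$ to $O(n^{1/4}\sqrt{\log n})$. A second algorithm achieves $O(n^{1/4+\epsilon})$ for all budgets, and its guarantee improves as the larger budget grows. Theorem 5.5 states both results.

We also show that lowering the exponent $1/4$ would lower it for densest $k$-subgraph (DkS). In the other direction, our first algorithm gives a polynomial-time $O(n^{1/4})$-approximation for DkS with $k\le\sqrt n$.

All proofs appear in the supplementary material.

## 2 Related work

Our work belongs to the study of influence maximization [2] with several campaigns. Garimella et al. [3] obtain a constant factor for an objective that also counts users reached by neither campaign. Becker et al. [4] extend that objective to more campaigns, where they prove hardness by reduction from DkS. Their objective rewards unreached users, so their guarantees do not apply to CoEM.

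Ashley et al. [5] and D'Angelo et al. [6] study coverage problems in which an element needs two selected objects. For $n$ objects and one budget $k$, they combine an $O(k)$-approximation with an $O(n/k)$-approximation to obtain the factor $O(\sqrt n)$. A sampled CoEM instance with equal budgets fits the model of [6] up to constant factors. Together with [1], these are the best earlier bounds we know for CoEM. All of them have order $\sqrt n$ when both budgets are $\sqrt n$.

The work closest in technique is that of Bhaskara et al. [7]. Improving on Feige et al. [8], they approximate DkS within $O(n^{1/4+\epsilon})$ in time $n^{O(1/\epsilon)}$, and within $O(n^{1/4})$ in time $n^{O(\log n)}$. They repeatedly expand a candidate set or intersect it with the neighborhood of a newly guessed vertex. They ask whether the dependence of the running time on the number of guesses can be avoided. We borrow their two steps, their tracking of the optimal vertices in a candidate set, and the practice of accumulating small dense pieces. Our second algorithm adapts theirs.

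Two things are new. First, when $k\le\sqrt n$, three guesses suffice for the exponent $1/4$. Second, in CoEM many seed pairs can reach the same user, so there is no fixed graph whose edges add up to the objective. Lemmas 4.5 and 4.6 supply the expansion and degree bounds that such a graph would provide.

## 3 Problem definition

**Ingredients.** We are given a directed graph $G=(V,E)$ with $n\ge2$ nodes and no self-loops. Each edge has rational probabilities $p^r_{uv}$ and $p^b_{uv}$ for the red and blue campaigns. We assume without loss of generality that $1\le k_r\le k_b\le n$, and write $k=k_r$.

**Possible-world semantics.** Propagation follows the independent-cascade model [2]. Each edge has a red and a blue copy, and a possible world $w$ keeps each copy independently with its probability. Let $C_w(S,T)$ count the nodes reachable in $w$ both from $S$ by red edges and from $T$ by blue edges. A seed reaches itself.

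**Problem 3.1** (CoEM [1]). *Find disjoint $S,T\subseteq V$ with $|S|\le k_r$ and $|T|\le k_b$ that maximize $\mathbb E[C(S,T)]$.*

We denote the optimum by OPT. An $\alpha$-approximation has value at least $\mathrm{OPT}/\alpha$. Running times omit polynomial factors in the encoding length of the probabilities.

## 4 Theoretical analysis

We first identify an obstacle to further improvement.

**Theorem 4.1.** *An $\alpha$-approximation for CoEM on $n$ nodes with budgets $\lfloor q/2\rfloor$ and $\lceil q/2\rceil$ yields a $6\alpha$-approximation for densest $q$-subgraph on $n$ vertices. This holds even for symmetric graphs in which all probabilities are equal.*

We next isolate the property of the objective that we use. Fix disjoint sets $V_r$ and $V_b$ of red and blue candidates, each of size at most $n$. For $F:2^{V_r}\times2^{V_b}\to\mathbb R$, define
$$F_{R,Q}(S,T)=F(R\cup S,Q\cup T)-F(R,Q\cup T)-F(R\cup S,Q)+F(R,Q),$$
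and let $\Delta_{ab}(R,Q)=F_{R,Q}(\{a\},\{b\})$.

**Definition 4.1** (Admissible function). *$F$ is admissible if it vanishes when either argument is empty, and every $\Delta_{ab}(R,Q)$ is non-negative and non-increasing in $R$ and $Q$.*

Any sum of products $p(S)q(T)$ of non-decreasing submodular functions with $p(\emptyset)=q(\emptyset)=0$ is admissible, because $\Delta_{ab}$ is then a sum of products of marginal gains. In particular, each $C_w$ is admissible.

**Lemma 4.2.** *An admissible $F$ is non-decreasing and submodular in each argument. Each $F_{R,Q}$ is admissible, and its values are non-increasing in $R$ and $Q$. For any orderings of $S$ and $T$,*
$$F_{R,Q}(S,T)=\sum_{a\in S,\,b\in T}\Delta_{ab}(R\cup S_{<a},\,Q\cup T_{<b}).\tag{1}$$
*Moreover,*
$$F(S,T)\le F_{R,Q}(S,T)+F(R,T)+F(S,Q),\tag{2}$$
$$F_{\emptyset,Q}(S,T)\le F_{R,\emptyset}(S,T)+F_{\emptyset,Q}(R,T),\tag{3}$$
$$F(R\cup S,Q\cup T)\ge F(R,Q)+F_{R,Q}(S,T).\tag{4}$$

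**Masses and kernels.** To equalize the budgets, give red nodes mass $\mu_a=1$ and blue nodes mass $\mu_b=k/k_b$. All masses lie in $[k/n,1]$. A *fractional set* is a vector $z$ in $[0,1]^{V_r}$ or $[0,1]^{V_b}$, and its mass is $\|z\|=\sum_v\mu_vz_v$. We identify sets with their indicator vectors. A set is *feasible*, meaning within its budget, exactly when its mass is at most $k$. Let $\operatorname{opt}(F)$ be the maximum of $F$ over feasible pairs.

A *kernel* is a map $g:V_r\times V_b\to[0,1]$. The row or column of a node $v$ is a fractional set $g^v$ of the opposite color. Products, minima, and inequalities are taken coordinatewise. We write
$$g[x,y]=\sum_{a,b}\mu_a\mu_b\,x_ay_b\,g(a,b),\qquad \Gamma_g(z)=\min\Big\{1,\sum_v\mu_vz_v\,g^v\Big\}.$$
The fractional set $\Gamma_g(z)$ plays the role of the neighborhood of $z$. For $y$ of the color opposite to $z$,
$$\|y\cdot\Gamma_g(z)\|\le\|z\|\,\max_v\|y\cdot g^v\|,\tag{5}$$
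where $v$ ranges over the color of $z$.

**Definition 4.2** (Search). *A feasible pair is profitable if $F(S,T)>\|S\|+\|T\|$. A $d$-search is a procedure with value access to an admissible $F$ that returns a profitable pair or fails, and that fails only if $\operatorname{opt}(F)\le30dk$.*

Our searches use three subroutines, which test pairs along the way. As soon as a tested pair is profitable, the whole search stops and returns it. **The guarantees in the rest of this section concern runs in which this has not happened.** We describe the subroutines for red inputs. Their definitions and guarantees are symmetric in the colors.

The first subroutine, $\mathrm{Respond}(R_1,\dots,R_M)$, takes feasible red sets and puts $f(T)=\frac1M\sum_iF(R_i,T)$. It starts with $Q=\emptyset$. While some $b$ has $f(Q\cup\{b\})-f(Q)>3\mu_b$, it adds $b$ to $Q$ and tests all pairs $(R_i,Q)$. It then returns $Q$.

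**Lemma 4.3.** *Let $\lambda$ be the average mass of the $R_i$. Then $\|Q\|\le\lambda/2$, and every blue set $T$ satisfies*
$$f(Q\cup T)-f(Q)\le3\|T\|,\qquad f(T)\le\tfrac32\lambda+3\|T\|.$$

Every search begins by running $\mathrm{Respond}(\{a\})$ for all red $a$. For the analysis, fix an optimal pair $(S^*,T^*)$ and order both sets. Put $\omega(a,b)=\Delta_{ab}(S^*_{<a},T^*_{<b})$ on $S^*\times T^*$ and $\omega=0$ elsewhere. Define the *hidden kernel*
$$h(a,b)=\min\{1,\ \omega(a,b)/(3\mu_a\mu_b)\}.$$

**Lemma 4.4.** *We have $3h[A,B]\le F(A,B)$ for all sets $A,B$, and $\operatorname{opt}(F)\le3h[V_r,V_b]+\frac32k$.*

The second subroutine, $\mathrm{Check}(z)$, takes a fractional set with $\|z\|\le k$. It writes $z$ as a convex combination of at most $n+1$ feasible sets. From each such set $X_0$, it computes $X_{i+1}=\mathrm{Respond}(X_i)$ for $0\le i<L$, where $L=\lfloor\log_2n\rfloor+1$. This certifies that the hidden kernel expands on every part of $z$, however small.

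**Lemma 4.5** (Expansion). *Suppose $\mathrm{Check}(z)$ has been run. Let $g$ and $\tilde h\le\min\{h,g\}$ be kernels, and let $x\le z$. Let $y$ be a fractional set of the opposite color with $\|y\cdot\tilde h^v\|\ge\delta$ whenever $x_v>0$. Then*
$$\|y\cdot\Gamma_g(z)\|\ge(\delta/L-1)\,\|x\|.$$

The third subroutine computes a kernel that has small degrees into a given fractional set and dominates almost all of $h$.

**Lemma 4.6** (Degree bound). *There is a subroutine $\mathrm{Kernel}(z,u)$, defined for $u\ge\max\{k,\|z\|\}$ and running in expected polynomial time, whose output $g$ satisfies:*

1. *$\|z\cdot g^v\|\le2u/k$ for every node $v$ of the color opposite to $z$;*
2. *$(h-g)_+[V_r,V_b]\le3k$.*

Let $N_r=n$ and $N_b=nk/k_b$. The *setup* of a search consists of the singleton calls above and the computation of
$$g_0=\min\{\mathrm{Kernel}(V_r,N_r),\ \mathrm{Kernel}(V_b,N_b)\}.$$
Thus $\|g_0^v\|\le2N_i/k$, where $i$ is the color opposite to $v$.

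**Lemma 4.7** (Core). *Suppose $d\ge1$ and $\operatorname{opt}(F)>30dk$. After the setup, there are sets $A_0\subseteq S^*$ and $B_0\subseteq T^*$ with the following property. The kernel $h_0$ that equals $\min\{h,g_0\}$ on $A_0\times B_0$ and is zero elsewhere satisfies*
$$h_0[A_0,B_0]\ge dk,\qquad\|h_0^v\|\ge d\quad\text{for all }v\in A_0\cup B_0.$$
*In particular, $d\le k$. Let $J(z)$ be the mass of $z$ on $A_0\cup B_0$. If $\mathrm{Kernel}(z,u)$ has been run, then $d\,J(z)\le5u$.*

## 5 Algorithms

Our first search guesses two anchors $a,b$ and a starting node $c$. It then moves back and forth between the neighborhoods of the anchors. In each step, the mass of the candidate set grows by a factor of at most $\gamma^2$. For a good guess, our lower bound on its core mass grows by a factor $\gamma$. We show that these two sequences cannot skip the range in which the last inequality of Lemma 4.7 is violated.

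> **Algorithm 1: Anchored-Search**
>
> 1. Run the setup. Let $N=\max\{n,k^2\}$ and $\gamma=2\sqrt N/k$.
> 2. For every node $v$, compute $\kappa_v=\mathrm{Kernel}(g_0^v,\,2N/k)$.
> 3. For every $(a,b,c)\in V_r\times V_b\times V_r$:
>    - Let $g=\min\{\kappa_a,\kappa_b\}$. Let $U_t=g_0^a$ for odd $t$ and $U_t=g_0^b$ for even $t$.
>    - Set $z_1=U_1\cdot g^c$.
>    - For $t=1,2,\dots$, run $\mathrm{Kernel}(z_t,\max\{k,\gamma^{2t}\})$. If $\gamma^{2t}>k$, go to the next triple. Otherwise run $\mathrm{Check}(z_t)$ and set $z_{t+1}=U_{t+1}\cdot\Gamma_g(z_t)$.
> 4. Fail.

The calls to Kernel in step 3 are made only for their tests.

**Theorem 5.1.** *Algorithm 1 is a $d$-search for $d=8N^{1/4}\sqrt L$. Its expected running time is polynomial in $n$.*

For large $k$ we guess a fresh node at every intersection, as in [7]. A *state* is a pair $(z,u)$ with $\|z\|\le u$.

> **Algorithm 2: Branching-Search$(s)$**
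>
> 1. Run the setup. The states of level 1 are $(g_0^a,\,2N_b/k)$ for $a\in V_r$.
> 2. For each state $(z,u)$ of level less than $s$, create states of the next level:
>    - If $u\le k$, run $\mathrm{Check}(z)$ and create $(\Gamma_{g_0}(z),\,2uN_i/k)$, where $i$ is the color opposite to $z$.
>    - If $u>k$, compute $g=\mathrm{Kernel}(z,u)$ and create $(z\cdot g^v,\,2u/k)$ for every $v$ of the opposite color.
> 3. Fail.

Let $\nu=n\sqrt{k_r/k_b}$ and $\xi=\log k/\log\nu$. Since $\nu\ge\max\{k,\sqrt n\}$, we have $\xi\in[0,1]$.

**Theorem 5.2.** *For every integer $s\ge1$, Algorithm 2 is a $d$-search for $d=6Lk^{1-\xi+1/s}$. Its expected running time is $n^{s+O(1)}$.*

Profitable pairs can be accumulated into a solution.

**Lemma 5.3.** *With $O(n\log n)$ calls to a $d$-search, where $d\ge1$, and polynomial additional work, one can find a feasible pair of value at least $\operatorname{opt}(F)/(480d)$.*

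It remains to estimate co-exposure. The sample size in [1] is inversely proportional to an optimum that can be exponentially small. We avoid this by conditioning on a rare event, in the spirit of Karp and Luby [9].

**Lemma 5.4.** *In expected polynomial time one can construct a non-negative linear combination $\hat F$ of polynomially many functions $C_w$ such that, with probability at least $1-2^{-n}$, all disjoint $S,T$ satisfy*
$$|\hat F(S,T)-\mathbb E[C(S,T)]|\le\mathrm{OPT}/(20n).$$

Combining these statements gives the main theorem.

**Theorem 5.5.** *CoEM has randomized algorithms that, with probability at least $1-2^{-n}$, achieve the following approximation factors.*

1. *In expected time $n^{O(1)}$, the factor*
$$\min\big\{2k,\ O(\max\{n^{1/4},k^{1/2}\}\sqrt{\log n})\big\}.$$
*For $k\le\sqrt n$ this is $O(n^{1/4}\sqrt{\log n})$.*
2. *In expected time $n^{s+O(1)}$, the factor $\min\{2k,\ O(k^{1-\xi+1/s}\log n)\}$. In particular, for all budgets and every fixed $\epsilon\in(0,1)$, the factor $O(n^{1/4+\epsilon}(k_r/k_b)^{1/8})$ is achieved in expected time $n^{O(1/\epsilon)}$.*

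When the objective counts edges, the logarithm can be removed.

**Corollary 5.6.** *For $q\le\sqrt n$, densest $q$-subgraph has an $O(n^{1/4})$-approximation running in expected polynomial time.*

## 6 Conclusions

We have replaced a guarantee that is linear in the larger budget by $O(n^{1/4}\sqrt{\log n})$ when the smaller budget is at most $\sqrt n$, and by $O(n^{1/4+\epsilon})$ in general.

Two questions remain. First, we do not obtain an $\epsilon$-free bound in fixed polynomial time for all budgets. For $k\ge n^{1/2+\eta}$ with fixed $\eta>0$, Theorem 5.5(2) gives the factor $O(n^{1/4})$, but the degree of the running time depends on $\eta$. Second, our polynomials have large degree and we report no experiments. It would be valuable to combine these guarantees with the scalability of the algorithm in [1].

## Broader impact

This work is theoretical. Co-exposure measures whether two messages reach a user, and says nothing about their accuracy or their effect on opinions. Any deployment would have to assess these separately.

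# Supplementary material

We use two standard results. The greedy algorithm attains a $1-1/e$ fraction of the maximum of a non-negative, non-decreasing submodular function under a cardinality constraint [10]. The average of $M$ independent variables in an interval of length $\ell$ exceeds its mean by at least $\tau$ with probability at most $\exp(-2M\tau^2/\ell^2)$ [11].

## A Proof of Theorem 4.1

Let $e^*$ be the largest number of edges induced by $q$ vertices. We may assume $e^*\ge1$. Orient each edge both ways and set all probabilities to $p=1/(4n^5)$. There are $m\le2n^2$ colored edges.

Let $S,T$ be disjoint, with $e(S,T)$ edges between them. A world with no colored edge has co-exposure zero. Among the worlds with one colored edge, exactly $2e(S,T)$ have co-exposure one, and the others have zero. Each has probability $p(1-p)^{m-1}\in[p/2,p]$. All remaining worlds contribute at most $nm^2p^2/2\le p$. Hence
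$$p\,e(S,T)\le\mathbb E[C(S,T)]\le p\,(2e(S,T)+1).$$

A random balanced split of the best $q$-set cuts each edge with probability at least $1/2$, so $\mathrm{OPT}\ge pe^*/2$. An $\alpha$-approximation therefore has $2e(S,T)+1\ge e^*/(2\alpha)$. The better of $S\cup T$ and a single edge, padded to $q$ vertices, induces at least $e^*/(6\alpha)$ edges. ∎

## B Proof of Lemma 4.2

Identity (1) follows by telescoping in each argument. It shows that $F_{R,Q}(S,T)$ is non-negative and non-increasing in $R$ and $Q$. The marginal gain of $a$ at $(R,T)$ is $F_{R,\emptyset}(\{a\},T)$. This gives monotonicity and submodularity in the first argument, and the second is symmetric. Since $(F_{R,Q})_{R',Q'}=F_{R\cup R',Q\cup Q'}$, each $F_{R,Q}$ is admissible.

By monotonicity, every admissible function satisfies
$$F(S,T)\le F(R\cup S,T)=F(R,T)+F_{R,\emptyset}(S,T).\tag{6}$$
The blue version of (6), applied to $F_{R,\emptyset}\le F$, gives $F_{R,\emptyset}(S,T)\le F(S,Q)+F_{R,Q}(S,T)$. This proves (2). Applying (6) to $F_{\emptyset,Q}$ and using $F_{R,Q}\le F_{R,\emptyset}$ proves (3). Finally, (4) follows from the definition of $F_{R,Q}$, since both subtracted terms are at least $F(R,Q)$. ∎

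## C Proof of Lemma 4.3

Inductively, $\|Q\|\le\lambda/2<k$ before an addition. So $Q$ has fewer nodes than its budget allows, and it is feasible after the addition. As no tested pair is profitable, we then have
$$3\|Q\|<f(Q)\le\lambda+\|Q\|,$$
which restores $\|Q\|\le\lambda/2$.

At termination, $f(Q)\le\frac32\lambda$ and the marginal gain of each $b$ is at most $3\mu_b$. Submodularity and monotonicity give the two inequalities. ∎

## D Proof of Lemma 4.4

Apply (1) to $(A\cap S^*,B\cap T^*)$ with the inherited orders and $R=Q=\emptyset$. The prefixes are subsets of those defining $\omega$, so
$$F(A,B)\ge\sum_{a\in A,\,b\in B}\omega(a,b)\ge3h[A,B].$$

For red $a$, let $B_a=\{b:\omega(a,b)>3\mu_b\}$. Since $\mu_a=1$, the weight removed from row $a$ by the truncation is
$$\sum_{b\in B_a}(\omega(a,b)-3\mu_b)\le F(\{a\},B_a)-3\|B_a\|\le\tfrac32,$$
by Lemma 4.3. There are at most $k$ non-zero rows, and $\sum\omega=\operatorname{opt}(F)$ by (1). ∎

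## E Proof of Lemma 4.5

The decomposition in Check is obtained by systematic sampling. Place half-open intervals of lengths $z_v$ consecutively on the line, starting at zero. For uniform $\theta\in[0,1)$, select the nodes whose intervals meet $\theta+\mathbb Z$. Node $v$ is selected with probability $z_v$. The total length is at most the integer budget, so the selected set is feasible. At most $n+1$ different sets occur.

Fix one of them, $X_0$, and let $A\subseteq X_0$ and $B\subseteq V_b$. By Lemma 4.3, $\|X_L\|\le k/2^L<k/n$, so $X_L=\emptyset$. Define
$$r_i=\begin{cases}F_{X_i,\emptyset}(A,B)&\text{for even }i,\\ F_{\emptyset,X_i}(A,B)&\text{for odd }i.\end{cases}$$
Then $r_0=0$ and $r_L=F(A,B)$. For even $i$, inequality (3) and Lemma 4.3 give
$$r_{i+1}\le r_i+F_{\emptyset,X_{i+1}}(X_i,B)\le r_i+3\|B\|.$$
For odd $i$, symmetrically, $r_{i+1}\le r_i+3\|A\|$. With Lemma 4.4 we obtain
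$$h[A,B]\le L(\|A\|+\|B\|).\tag{7}$$

Now draw $X_0$ from the decomposition, and form $A$ by keeping each $v\in X_0$ with probability $x_v/z_v$. For any blue fractional set $y'$, independently draw $B$ with marginals $y'$. Taking expectations in (7) gives
$$h[x,y']\le L(\|x\|+\|y'\|).$$

Let $\sigma_b=\sum_a\mu_ax_a\tilde h(a,b)$, so that $\Gamma_g(z)_b\ge\min\{1,\sigma_b\}$. Take $y'$ to be the restriction of $y$ to $\{b:\sigma_b>1\}$. Then
$$\delta\|x\|\le\tilde h[x,y]\le\sum_{b:\,\sigma_b\le1}\mu_by_b\sigma_b+L(\|x\|+\|y'\|)\le L\big(\|x\|+\|y\cdot\Gamma_g(z)\|\big).$$
Rearranging proves the lemma. ∎

## F Proof of Lemma 4.6

**Construction.** Form a random set $R$ from $k_r$ independent draws. Each draw gives node $a$ with probability $\mu_az_a/u$, and nothing with the remaining probability. The set $R$ is always feasible. For blue $z$ we use $k_b$ draws. In both cases, the number of draws times the node mass equals $k$.

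Sample $M=12n^5$ independent copies $R_1,\dots,R_M$. Compute $Q=\mathrm{Respond}(R_1,\dots,R_M)$, and also run $\mathrm{Respond}(Q)$. Put
$$K(a,b)=\frac1M\sum_i\Delta_{ab}(R_i,Q),\qquad g(a,b)=\min\Big\{1,\frac{K(a,b)}{3\mu_a\mu_b}\Big\}.$$
If $g$ satisfies property 1, which can be checked directly, return it. Otherwise repeat.

**Each attempt succeeds with probability at least $1/2$.** Fix a blue set $Q'$ and a blue node $b$. The function $\phi(R)=F_{\emptyset,Q'}(R,\{b\})$ is non-decreasing and submodular, with $\phi(\emptyset)=0$. Its marginal gains are $\Delta_{ab}(R,Q')$. The expected gain of each draw is at least that of one extra draw made at the end. Therefore
$$Z=\frac ku\sum_az_a\Delta_{ab}(R,Q')-\phi(R)$$
has $\mathbb E[Z]\le0$.

The singleton calls give $\Delta_{ab}\le F(\{a\},\{b\})\le5$, so $|Z|\le5n$. By Hoeffding's inequality, the sample average of $Z$ exceeds $3/n$ with probability at most $e^{-2n}$. With probability at least $1-n2^ne^{-2n}\ge1/2$, this happens for no pair $(Q',b)$.

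In that event take $Q'=Q$. The stopping rule of Respond bounds the sample average of $\phi$ by $3\mu_b$. Hence
$$\frac ku\sum_az_aK(a,b)\le3\mu_b+\frac3n\le6\mu_b.$$
It follows that $\|z\cdot g^b\|\le\sum_az_aK(a,b)/(3\mu_b)\le2u/k$.

**Property 2 holds for every sample.** On $S^*\times T^*$ define
$$\omega'(a,b)=\frac1M\sum_i\Delta_{ab}(R_i\cup S^*_{<a},\,Q\cup T^*_{<b}).$$
Then $\omega'\le\min\{\omega,K\}$, so $3\mu_a\mu_b(h-g)_+\le(\omega-K)_+\le\omega-\omega'$ at each such pair. Elsewhere $h=0$. By (1) and (2),
$$\sum(\omega-\omega')=\frac1M\sum_i\big(F(S^*,T^*)-F_{R_i,Q}(S^*,T^*)\big)\le\frac1M\sum_iF(R_i,T^*)+F(S^*,Q).$$
Lemma 4.3, applied to the two calls of Respond, bounds each of the last two terms by $\frac92k$. Dividing by three gives property 2. ∎

## G Proof of Lemma 4.7

By Lemmas 4.4 and 4.6,
$$\min\{h,g_0\}[S^*,T^*]>10dk-\tfrac12k-6k\ge3dk.$$
Start with $S^*\cup T^*$. Repeatedly delete a node whose row or column in $\min\{h,g_0\}$, restricted to the remaining nodes, has mass less than $d$. Deleting $v$ reduces the total by less than $d\mu_v$, so all deletions cost at most $2dk$. Let $A_0,B_0$ be the remaining nodes. They satisfy both displayed conditions.

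Since $h_0\le1$ and $\|B_0\|\le k$, we have $d\le k$. Finally, if $g=\mathrm{Kernel}(z,u)$ with $z$ red, then
$$d\,J(z)\le h_0[z,B_0]\le g[z,B_0]+3k\le2u+3k\le5u.$$
The blue case is symmetric. ∎

## H Proof of Theorem 5.1

**Validity and running time.** The calls in step 2 are valid because $2N/k\ge\max\{k,\|g_0^v\|\}$. By Lemma 4.6, $\|U_t\cdot g^v\|\le4N/k^2=\gamma^2$ for all $v$ of the color opposite to $U_t$. Inequality (5) now gives $\|z_t\|\le\gamma^{2t}$, so the calls in step 3 are valid too. As $\gamma\ge2$, each of the at most $n^3$ triples takes $O(\log n)$ steps.

Suppose that the search fails although $\operatorname{opt}(F)>30dk$. Take the core of Lemma 4.7, and note that $d^2=64L\sqrt N\ge64k$.

**Choosing the anchors.** For $b\in B_0$ and $a\in A_0$, define fractional sets supported on the core by
$$x^{(b)}_v=\frac{d\,h_0(v,b)}{\|h_0^v\|}\quad(v\in A_0),\qquad y^{(a)}_v=\frac{d\,h_0(a,v)}{\|h_0^v\|}\quad(v\in B_0).$$
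They are non-zero. Since $\|h_0^v\|\ge d$, they satisfy $x^{(b)}\le g_0^b$ and $y^{(a)}\le g_0^a$. The normalization gives
$$\sum_{b\in B_0}\mu_bx^{(b)}=d\,\mathbf 1_{A_0},\qquad\sum_{a\in A_0}\mu_ay^{(a)}=d\,\mathbf 1_{B_0}.\tag{8}$$

Let $h_{ab}=\min\{h_0,\kappa_a,\kappa_b\}$ and $e_v=(h-\kappa_v)_+$, so that $h_{ab}\ge h_0-e_a-e_b$. The following sums range over $A_0\times B_0$. By (8),
$$\sum_{a,b}\mu_a\mu_b\,h_0[x^{(b)},y^{(a)}]=d^2h_0[A_0,B_0]\ge d^3k.$$
The kernel $e_b$ does not depend on $a$. Summing first over $a$ and applying Lemma 4.6 gives
$$\sum_{a,b}\mu_a\mu_b\,e_b[x^{(b)},y^{(a)}]=d\sum_b\mu_b\,e_b[x^{(b)},B_0]\le3dk^2.$$
The same bound holds for $e_a$. Therefore
$$\sum_{a,b}\mu_a\mu_b\,h_{ab}[x^{(b)},y^{(a)}]\ge d^3k-6dk^2\ge\tfrac12d^3k.$$
On the other hand, (8) gives
$$\sum_{a,b}\mu_a\mu_b\big(\|x^{(b)}\|+\|y^{(a)}\|\big)\le2dk^2.$$

Put $\delta=d^2/(4k)=8L\gamma$. Comparing the last two displays, we find $a,b$ such that $\tilde h=h_{ab}$, $x=x^{(b)}$, and $y=y^{(a)}$ satisfy
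$$\tilde h[x,y]-\delta(\|x\|+\|y\|)\ge0.\tag{9}$$

Repeatedly set to zero a positive coordinate $x_v$ with $\|y\cdot\tilde h^v\|<\delta$, or a positive coordinate $y_v$ with $\|x\cdot\tilde h^v\|<\delta$. Each such step strictly increases the left side of (9), so the process cannot reach $x=y=0$. At its end,
$$\|y\cdot\tilde h^v\|\ge\delta\ \text{ if }x_v>0,\qquad\|x\cdot\tilde h^v\|\ge\delta\ \text{ if }y_v>0.\tag{10}$$
In particular, both $x$ and $y$ are non-zero. Choose $c$ with $x_c>0$, and consider the iteration for $(a,b,c)$.

**Growth inside the core.** Let $W_t=y$ for odd $t$ and $W_t=x$ for even $t$, so that $W_t\le U_t$. Define
$$\zeta_1=W_1\cdot g^c,\qquad\zeta_{t+1}=W_{t+1}\cdot\Gamma_g(z_t).$$
Then $\zeta_t\le z_t$ and $\zeta_t\le W_t$. We have $\tilde h\le\min\{h,g\}$, so (10) gives $\|\zeta_1\|\ge\delta\ge\gamma$. By (10) and Lemma 4.5,
$$\|\zeta_{t+1}\|\ge(8\gamma-1)\|\zeta_t\|\ge\gamma\|\zeta_t\|.$$
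Since $\zeta_t$ is supported on the core, $J(z_t)\ge\gamma^t$ at every step that the algorithm reaches.

**The contradiction.** Let $t$ be the least non-negative integer with $\gamma^t>5k/d$. Since $d\le k$, we have $t\ge1$. Also $\gamma^{t-1}\le5k/d\le\sqrt k$, so the algorithm reaches step $t$. Lemma 4.7 gives
$$d\gamma^t\le5\max\{k,\gamma^{2t}\}.$$
The left side exceeds $5k$, so the maximum is $\gamma^{2t}$. Hence
$$d\le5\gamma^t\le\frac{25\gamma k}{d}=\frac{50\sqrt N}{d}.$$
This contradicts $d^2=64L\sqrt N$. ∎

## I Proof of Theorem 5.2

By (5) and Lemma 4.6, every state satisfies $\|z\|\le u$. It also satisfies $u\ge1$. Level $i$ has at most $n^i$ states, which gives the running time.

Suppose that the search fails although $\operatorname{opt}(F)>30dk$, and take the core. Let $\chi=1$ for red states and $\chi=\sqrt{k_b/k_r}$ for blue states. Define
$$\Phi(z,u)=\frac{J(z)}{(\chi u)^\xi}.$$
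Always $\Phi\le k$. We show that each level $i\le s$ has a state with $\Phi>k^{i/s}$, which is a contradiction at $i=s$. Since $\nu^\xi=k$, we have $(2\nu/k)^\xi\le2k^{1-\xi}$.

At level 1, choose $a\in A_0$. Then $J(g_0^a)\ge d$ and $\chi u=2\nu/k$, so $\Phi\ge3Lk^{1/s}>k^{1/s}$. Now let $(z,u)$ be a state of level $i<s$ with $\Phi>k^{i/s}$.

If $u\le k$, the step multiplies $\chi u$ by $2\nu/k$, for either color. Apply Lemma 4.5 with $\tilde h=h_0$ and $\delta=d$, taking $x$ to be the restriction of $z$ to the core and $y$ to be the opposite side of the core. It shows that $J$ is multiplied by at least $d/L-1\ge5k^{1-\xi+1/s}$. Thus $\Phi$ is multiplied by at least $k^{1/s}$.

If $u>k$, then $\Phi\ge1$ gives $J(z)\ge k^\xi$, and so $dJ(z)\ge6k$. Assume that $z$ is red, the other case being symmetric. By Lemma 4.6,
$$\sum_{v\in B_0}\mu_vJ(z\cdot g^v)\ge h_0[z,B_0]-3k\ge dJ(z)-3k\ge\tfrac12dJ(z).$$
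As $\|B_0\|\le k$, some successor has core mass at least $dJ(z)/(2k)$. The denominator of $\Phi$ is multiplied by $(2/k)^\xi\le2k^{-\xi}$. So $\Phi$ is multiplied by at least $d/(4k^{1-\xi})\ge k^{1/s}$. ∎

## J Proof of Lemma 5.3

Let $F_{\max}=\max_{a,b}F(\{a\},\{b\})$. By (1), $F_{\max}\le\operatorname{opt}(F)\le n^2F_{\max}$, and we may assume $F_{\max}>0$. By trying $O(\log n)$ values and keeping the best result, we may use a number $\rho$ with
$$\frac{\operatorname{opt}(F)}{120dk}\le\rho\le\frac{\operatorname{opt}(F)}{60dk}.$$

Start with $R=Q=\emptyset$. While $\|R\|+\|Q\|<k$, run the search on $F_{R,Q}/\rho$. If it fails, stop. If it returns $(S,T)$, replace $(R,Q)$ by $(R\cup S,Q\cup T)$. A profitable pair has positive value and so contains new nodes. Hence there are $O(n)$ rounds. By (4), $F(R,Q)\ge\rho(\|R\|+\|Q\|)$ throughout.

Suppose the loop ends with $\|R\|+\|Q\|\ge k$. Each of $R$ and $Q$ is a union of two feasible sets, namely its previous value and the last addition. By subadditivity in each argument, one of the four resulting feasible pairs has value at least $\rho k/4\ge\operatorname{opt}(F)/(480d)$.

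Suppose instead that the search fails. Then $R$ and $Q$ are feasible, and
$$F_{R,Q}(S^*,T^*)\le30dk\rho\le\operatorname{opt}(F)/2.$$
By (2), one of $F(R,T^*)$ and $F(S^*,Q)$ is at least $\operatorname{opt}(F)/4$. Running the greedy algorithm on both $F(R,\cdot)$ and $F(\cdot,Q)$ gives value at least $(1-1/e)\operatorname{opt}(F)/4$. ∎

## K Proof of Lemma 5.4

Let $p_1,\dots,p_m$ be the probabilities of the colored edges, where $m\le2n^2$. If none is positive, take $\hat F=0$. Seeding the tail of a colored edge with its color and the head with the other color shows that $\mathrm{OPT}\ge\max_jp_j$.

Let $\Omega$ be the event that some colored edge is kept. Then $\pi=\Pr[\Omega]\le2n^2\,\mathrm{OPT}$. Disjoint seed sets have no co-exposure outside $\Omega$, so
$$\mathbb E[C(S,T)]=\pi\,\mathbb E[C(S,T)\mid\Omega].$$
To sample a world conditioned on $\Omega$, choose the first kept edge to be $j$ with probability $p_j\prod_{i<j}(1-p_i)/\pi$. Then sample the later edges independently.

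Draw $M=3200n^9$ such worlds and set $\hat F=\frac\pi M\sum_iC_{w_i}$. Each $\pi C_{w_i}(S,T)$ lies in $[0,2n^3\mathrm{OPT}]$. By Hoeffding's inequality, a fixed disjoint pair violates the required bound with probability at most $2e^{-4n}$. There are $3^n$ disjoint pairs, and $3^n\cdot2e^{-4n}\le2^{-n}$. ∎

## L Proof of Theorem 5.5

Construct $\hat F$ and assume the event of Lemma 5.4. Let $(\hat S,\hat T)$ maximize $\hat F$ over disjoint pairs within the budgets. Its value $\hat O$ is at least $0.95\,\mathrm{OPT}$. We generate two kinds of candidates and return the best under $\hat F$.

First, for every node $a$, we run the greedy algorithm on $\hat F(\{a\},\cdot)$ over $V\setminus\{a\}$. By subadditivity, some $a\in\hat S$ has $\hat F(\{a\},\hat T)\ge\hat O/k$. Thus some candidate has value at least $(1-1/e)\hat O/k\ge0.6\,\mathrm{OPT}/k$.

Second, we label the nodes by distinct vectors in $\mathbb F_2^{\lceil\log_2n\rceil}$. Each of the at most $4n$ affine functions $\ell$ on this space defines a partition $V_r=\ell^{-1}(0)$, $V_b=\ell^{-1}(1)$. The restriction of $\hat F$ to the partition is admissible, and we apply Lemma 5.3 to it. The resulting seed sets are disjoint.

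Whenever $(\hat S,\hat T)$ co-exposes a node in a sampled world, it does so through two distinct seeds $a\in\hat S$ and $b\in\hat T$. For uniform $\ell$, we have $a\in V_r$ and $b\in V_b$ with probability $1/4$. Some partition therefore has optimum at least $\hat O/4$, and yields a candidate of value at least $\hat O/(1920d)$.

Let $\hat v$ be the value of the returned pair under $\hat F$. Since $\hat v\ge0.6\,\mathrm{OPT}/n$, the estimation error is at most $\hat v/12$. The true co-exposure is therefore at least
$$\frac{11}{12}\hat v\ \ge\ \max\Big\{\frac{\mathrm{OPT}}{2k},\ \frac{\mathrm{OPT}}{2300\,d}\Big\}.$$
Theorems 5.1 and 5.2 give parts 1 and 2. For the last assertion, take $s=\lceil2/\epsilon\rceil$ and use
$$k^{1-\xi}=\nu^{\xi(1-\xi)}\le\nu^{1/4}=n^{1/4}(k_r/k_b)^{1/8}.\qquad∎$$

## M Proof of Corollary 5.6

Assume $q\ge2$, and let $e^*$ be the optimum. Take two copies of the vertex set, with $k_r=k_b=\lfloor q/2\rfloor$. Let $F(S,T)$ count the adjacent ordered pairs in $S\times T$. This function is admissible, and all masses are one.

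An optimal $q$-set splits into three feasible parts, so $\operatorname{opt}(F)\ge2e^*/9$. Conversely, the at most $q$ vertices underlying a feasible pair induce at least $F(S,T)/2$ edges.

In Check, replace the calls to Respond by the following peeling procedure. Start from $X_0$ together with all nodes of the opposite color. Repeatedly delete a node with at most three remaining neighbors.

Suppose a non-empty pair $(X,Y)$ remains, with $X\subseteq X_0$. If $|Y|\le k$, then $F(X,Y)>3\max\{|X|,|Y|\}$, so the pair is profitable. Otherwise, $X$ and any $k$ nodes of $Y$ have value greater than $3k$ and form a profitable pair.

If nothing remains, charge each edge to the endpoint deleted first. This gives $F(A,B)\le3(|A|+|B|)$ for all $A\subseteq X_0$ and all $B$. So (7) holds with $L=1$.

The functions $F_{R,Q}/\rho$ in Lemma 5.3 are also sums of non-negative edge weights, and the same peeling applies with weighted degrees. The proof of Theorem 5.1 uses $L$ only through (7) and $L\ge1$. It therefore holds with $d=8n^{1/4}$, and Lemma 5.3 completes the proof. ∎
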